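\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{Collaborative Prediction by Gradient Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users who face similar prediction problems can learn faster by sharing
feedback, provided that the dishonest ones cannot mislead the rest.
Christiano gave an efficient algorithm for prediction with expert advice
that has low regret on every set of honest users at once. His bound adapts
to the size of the set and to the variance of the losses, by means of three
nested layers of multiplicative weights and five grids of parameters.

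We give a short proof of this bound, using a simpler algorithm in which each
expert runs gradient ascent on the logarithm of its own weight. The proof
consists of a conservation law and a telescoping sum. It uses one grid, does
not need the number of rounds in advance, and removes logarithmic factors
from the bound. The original statement omits an additive $\Oh(\log M)$ term,
where $M$ is the number of experts. We show that no algorithm can avoid it.
\end{abstract}

\section{Introduction}

A service that learns from feedback improves faster the more users it has,
but it also gives each user some influence over what the others see.
Christiano~\cite{christiano} showed that, for prediction with expert advice,
the benefit can be had without trusting anyone. A single efficient algorithm
lets every set of honest users do nearly as well as if they had found one
another and pooled their data.

His idea is to let each expert learn which users to advise. The basic version
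of this idea is easy to analyze. His main theorem takes considerably more: a
reduction through surrogate losses, a quadratic penalty, a grid of learning
rates, and an auxiliary two-layer learner that searches over the sizes and
variances of the honest set and of its complement.

We keep the idea and dispense with this apparatus. In each round, an expert
stakes a fraction of its weight on doing better than the algorithm, and then
adjusts that fraction by gradient ascent. Total weight is conserved, so no
expert's weight can grow very large. But if the algorithm had high regret to
some expert on some set of users, that expert's weight would grow very large.

Three observations make this enough. First, the stake serves both as a
learning rate and as a willingness to give advice. The best learning rate
therefore appears only in the analysis, and no penalty is needed. Second, one
coordinate shared by all users makes a set about as cheap to learn as its
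complement, so there is no need to estimate how many users are honest. Third,
the entropy terms in Christiano's bound always dominate the Euclidean quantity
that gradient ascent produces, so honest and dishonest users do not need
separate step sizes.

\subsection{The model}

We use the model of~\cite{christiano}. There is a set $\U$ of $N$ users and a
set $\X$ of $M$ experts. In round $t$ a user $u_t$ arrives, draws an expert
from a distribution $p_t$, and publishes a loss vector
$\ell_t\in[-1,1]^{\X}$. Honest users publish their true losses, and the others
publish whatever they like. (A missing or invalid report is read as zero.) The
algorithm computes $p_t$ from $u_t$ and the earlier reports. Our bounds hold
for every sequence of users and reports.

Write $\ell_t(p_t)=\sum_x p_t(x)\ell_t(x)$ and
\[ r_t(x)=\ell_t(p_t)-\ell_t(x)\in[-2,2]. \]
Given a time $T$, an expert $x$ and a set $H\subseteq\U$, none of them known
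to the algorithm, the \emph{regret} and \emph{variance} of $H$ are
\[ R_H=\sum_{t\le T:\,u_t\in H} r_t(x),
   \qquad
   V_H=\sum_{t\le T:\,u_t\in H} r_t(x)^2. \]
Put $V=V_H+V_{\U\setminus H}\le 4T$ and $\alpha=|H|/N$. Logarithms are natural
unless marked, and $0\log\frac10=0$. As in~\cite{christiano}, $\Ot(\cdot)$
suppresses a constant factor and an additive $\Oh(\sqrt{T\log\log T})$; we
take $T\ge3$ when using it.

Theorem~\ref{main} in Section~\ref{together} bounds the regret with explicit
constants. It implies Christiano's main theorem
\cite[Theorem~3]{christiano}, with our algorithm in place of his:

\begin{corollary}\label{original}
Algorithm~1 uses $\Oh(M\log T)$ arithmetic operations per round, and for all
$T$, $x$ and $H$ it satisfies
\[ R_H\le \Ot\left(\sqrt{V_H\log M+N\Big(V_H\,\alpha\log\tfrac1\alpha
   +V_{\U\setminus H}\,(1-\alpha)\log\tfrac1{1-\alpha}\Big)}\right)
   +\Oh(\log M). \]
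\end{corollary}

The last term is absent from the statement in~\cite{christiano}, although the
proof there also incurs it, because its learning rates are capped at $1$. The
term is absorbed by the others whenever $V_H\ge\log M$ or $T\ge\log^2M$.
Without it the statement is false for every algorithm, even with one user
(Appendix~\ref{lower}).

Section~\ref{algorithm} contains the whole proof of
Corollary~\ref{original} and uses no outside results.
Appendix~\ref{groups} treats a separate matter: it repairs the derivation of
the two corollaries stated in~\cite{christiano}.

\subsection{Related work}

\textbf{Collaborative prediction.}
The closest work is~\cite{christiano}, whose framework is developed further
in~\cite{thesis}. We take from it the plan of having experts choose their
users, and the remark that an expert ought to maximize its log weight. There
the remark motivates a penalty term, while here the log weight is optimized
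directly.

\textbf{Multitask learning and long-term memory.}
Koolen, Adamskiy and Warmuth~\cite{sleep} handle all subsets of tasks
efficiently under log loss, by placing a product prior on
specialists~\cite{specialists}. Herbster, Pasteris and Tse~\cite{herbster}
adapt this method to bounded losses. Zheng, Luo, Diakonikolas and
Wang~\cite{zheng} use a layered reduction like Christiano's for switching
regret. These papers prove bounds of a different form from
Corollary~\ref{original}. A product prior can be made to give a variance
bound, as in Appendix~\ref{groups}, but it leaves an additive
$|H|\log\frac1\alpha$ that Corollary~\ref{original} does not allow. Splitting
a parameter into a shared part and an individual part is a familiar multitask
device~\cite{evgeniou}.

\textbf{Second-order bounds.}
Our weight update and Lemma~\ref{conserve} are those of ML-Prod, due to
Gaillard, Stoltz and van Erven~\cite{gaillard}, with stakes in place of
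learning rates. That algorithm builds on~\cite{prod,blum}. Running copies of
an expert at many rates is standard; see~\cite{squint}.

\textbf{Learning to bet.}
Cutkosky and Orabona~\cite{cutkosky} choose a betting fraction by online
optimization of log wealth, and Cutkosky and Sarl\'os~\cite{sarlos} do so for
vectors of bets. We apply their idea with Zinkevich's projected gradient
method and its usual analysis~\cite{zinkevich}. Thus the tools are all known.
Our contribution is the combination that yields the collaborative bound.

\section{Our algorithm}\label{algorithm}

\subsection{Background: conservation of weight}

We maintain several \emph{copies} of each expert. A copy $c$ of expert $x_c$
joins in some round with a positive weight $w_c$. In that round and every
later one, it names a \emph{stake} $b_c\in[0,\frac14]$ after seeing $u_t$. We
play and update according to
\begin{equation}\label{rule}
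 p_t(x)\;\propto\sum_{c:\,x_c=x}w_cb_c,
 \qquad\qquad
 w_c\leftarrow w_c\big(1+b_c\,r_t(x_c)\big).
\end{equation}
If all stakes are zero, $p_t$ is uniform.

\begin{lemma}\label{conserve}
The update~\eqref{rule} keeps the weights positive and preserves their sum.
\end{lemma}
\begin{proof}
Each weight is multiplied by at least $\frac12$. The sum changes by
\[ \sum_c w_cb_c\,r_t(x_c)
   =\Big(\sum_c w_cb_c\Big)\sum_x p_t(x)\big(\ell_t(p_t)-\ell_t(x)\big)=0.
   \qedhere \]
\end{proof}

\subsection{Learning the stakes}

Each copy keeps a vector $v\in\mathbb{R}^{\{0\}\cup\U}$, with one coordinate
for each user and one shared coordinate $v_0$. Its stake in round $t$ is
$v_0+v_{u_t}=\langle v,\phi_t\rangle$, where $\phi_t=e_0+e_{u_t}$. Copies of
the same expert use different step sizes $\lambda$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} In round $t=1,2,\ldots$:
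\begin{enumerate}
\item For each expert $x$ and each $\lambda=2^j\in[t^{-2},t^2]$ with
$j\in\mathbb{Z}$, if the copy $(x,\lambda)$ is not yet present, add it with
$w=1$ and $v=0$.
\item Observe $u_t$. Each copy replaces $v$ by its Euclidean projection onto
the slab $\{v:0\le\langle v,\phi_t\rangle\le\frac14\}$, and stakes
$b=\langle v,\phi_t\rangle$.
\item Play $p_t$, observe $\ell_t$, and update the weights, as
in~\eqref{rule}.
\item Each copy $(x,\lambda)$ takes a gradient step on its log weight:
\[ v\leftarrow v+\lambda\,\frac{r_t(x)}{1+b\,r_t(x)}\,\phi_t. \]
\end{enumerate}
\end{minipage}}
\end{center}

The projection shifts $v_0$ and $v_{u_t}$ by the same amount until their sum
lies in $[0,\frac14]$, so each copy does constant work per round. At most
$M(4\log_2T+1)$ copies have joined by round $T$. By Lemma~\ref{conserve},
every weight after round $T$ therefore satisfies
\begin{equation}\label{cap}
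 \log w\le L,\qquad\text{where } L=\log\big(4M\log_2(2T)\big)\ge1 .
\end{equation}

From now on fix $T$, $x$ and $H$. Write $r_t=r_t(x)$ and
\[ k=\min\{|H|,\,N-|H|\}. \]
The next lemma says that a copy of $x$ gains nearly as much weight as it would
by staking a fixed amount $\eta$ on the users in $H$ and nothing on the
others.

\begin{lemma}\label{ascent}
Suppose that the copy $(x,\lambda)$ joins in round $s\le T$ and has weight $w$
after round $T$. For every $\eta\in(0,\frac14]$,
\[ \sum_{s\le t\le T:\,u_t\in H}\log(1+\eta r_t)
   \le \log w+\frac{\eta^2(k+1)}{2\lambda}+4\lambda V. \]
\end{lemma}
\begin{proof}
Let $v^*$ be the shorter of the two vectors
\[ \eta\sum_{u\in H}e_u
   \qquad\text{and}\qquad
   \eta\Big(e_0-\sum_{u\notin H}e_u\Big). \]
Then $\|v^*\|^2\le\eta^2(k+1)$, and $b_t^*=\langle v^*,\phi_t\rangle$ equals
$\eta$ if $u_t\in H$ and $0$ otherwise. Let $b_t$ be the copy's actual stake,
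and let $g_t=r_t/(1+b_tr_t)$, so that $|g_t|\le2|r_t|$.

Since $v^*$ lies in every slab, the projections do not increase
$\|v-v^*\|^2$. Since $\|\phi_t\|^2=2$, the gradient step in round $t$ changes
it by $2\lambda g_t(b_t-b_t^*)+2\lambda^2g_t^2$. This squared distance starts
at $\|v^*\|^2$ and is never negative, so
\[ \sum_{t=s}^T g_t(b_t^*-b_t)
   \le\frac{\|v^*\|^2}{2\lambda}+\lambda\sum_{t=s}^Tg_t^2
   \le\frac{\eta^2(k+1)}{2\lambda}+4\lambda V. \]
By concavity, $\log(1+b_t^*r_t)\le\log(1+b_tr_t)+g_t(b_t^*-b_t)$. Sum this
over $t$, and use $\sum_{t=s}^T\log(1+b_tr_t)=\log w$.
\end{proof}

\subsection{Putting the pieces together}\label{together}

It remains to compare the upper and lower bounds on the weight of one
well-chosen copy.

\begin{theorem}\label{main}
For all $T$, $x$ and $H$, Algorithm~1 satisfies
\[ R_H\le 2\sqrt{L\,(V_H+16L)}+8\sqrt{(k+1)(V+16)}. \]
\end{theorem}
\begin{proof}
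Call the two square roots $P$ and $Q$. Let $\eta=L/P\le\frac14$, and let
$\lambda$ be the power of two with
\[ \lambda\le\frac{\eta(k+1)}{Q}<2\lambda. \]
We have $\lambda\le Q\le 2Q^2$. Also $1/\eta=\sqrt{V_H/L+16}\le Q$, which
gives $1/\lambda\le2Q^2$. So the copy $(x,\lambda)$ joins in a round
$s\le\lceil\sqrt2\,Q\rceil$, and the earlier rounds contribute at most
$2(s-1)\le3Q$ to $R_H$. If $s>T$ we are done.

For the remaining rounds we use $y\le\log(1+y)+y^2$ with $y=\eta r_t$. This
inequality holds for $y\ge-\frac12$, because $\log(1+y)+y^2-y$ vanishes at $0$
and has derivative $y(1+2y)/(1+y)$. Together with Lemma~\ref{ascent}
and~\eqref{cap}, it gives
\[ R_H\le 3Q+\eta V_H+\frac L\eta+\frac{\eta(k+1)}{2\lambda}
          +\frac{4\lambda V}{\eta}
      \le 3Q+P+P+Q+4Q. \qedhere \]
\end{proof}

\subsection{Recovering the entropy bound}

\begin{proof}[Proof of Corollary~\ref{original}]
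We first check that
\begin{equation}\label{clean}
 R_H\le\Ot\Big(\sqrt{V_H\log M+kV}\Big)+\Oh(\log M).
\end{equation}
If $k\ge T$, then $R_H\le\sqrt{TV}\le\sqrt{kV}$ by Cauchy--Schwarz. If $k<T$,
then $(k+1)(V+16)\le kV+20T$, and \eqref{clean} follows from
Theorem~\ref{main} because $L=\log M+\Oh(\log\log T)$ and $V_H\le4T$.

Since $\log\frac1a\ge1-a$, both $\alpha\log\frac1\alpha$ and
$(1-\alpha)\log\frac1{1-\alpha}$ are at least $\alpha(1-\alpha)\ge k/(2N)$.
Hence
\[ kV\le2N\Big(V_H\,\alpha\log\tfrac1\alpha
      +V_{\U\setminus H}\,(1-\alpha)\log\tfrac1{1-\alpha}\Big). \qedhere \]
\end{proof}

\section{Open questions}

The proof suggests a few questions beyond those posed in~\cite{christiano}.

\begin{itemize}
\item \textbf{Features of users.}
The proof of Theorem~\ref{main} works for any feature vectors $\phi(u)$ of
squared norm at most $2$. One replaces $k$ by $\|f\|^2$, where $f$ is any
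vector for which $\langle f,\phi(u)\rangle$ is the indicator of $H$. Which
features keep this norm small when dishonest users can influence them?
\item \textbf{A single copy.}
Can an adaptive step size replace the remaining grid, giving $\Oh(M)$ work per
round with an equally short proof?
\item \textbf{Variance outside the honest set.}
Theorem~\ref{main} depends on $V_{\U\setminus H}$.
Proposition~\ref{product} below does not, but it has a larger additive term.
What is the optimal tradeoff between the two?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{blum}
A.~Blum and Y.~Mansour.
From external to internal regret.
\emph{JMLR} 8, 2007.

\bibitem{prod}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning} 66, 2007.

\bibitem{christiano}
P.~Christiano.
Collaborative prediction with expert advice.
arXiv:1603.06265, 2016.

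\bibitem{thesis}
P.~Christiano.
\emph{Manipulation-resistant online learning}.
PhD thesis, UC Berkeley, 2017.

\bibitem{cutkosky}
A.~Cutkosky and F.~Orabona.
Black-box reductions for parameter-free online learning in Banach spaces.
\emph{COLT}, 2018.

\bibitem{sarlos}
A.~Cutkosky and T.~Sarl\'os.
Matrix-free preconditioning in online learning.
\emph{ICML}, 2019.

\bibitem{evgeniou}
T.~Evgeniou and M.~Pontil.
Regularized multi-task learning.
\emph{KDD}, 2004.

\bibitem{specialists}
Y.~Freund, R.~Schapire, Y.~Singer and M.~Warmuth.
Using and combining predictors that specialize.
\emph{STOC}, 1997.

\bibitem{gaillard}
P.~Gaillard, G.~Stoltz and T.~van Erven.
A second-order bound with excess losses.
\emph{COLT}, 2014.

\bibitem{herbster}
M.~Herbster, S.~Pasteris and L.~Tse.
Online multitask learning with long-term memory.
\emph{NeurIPS}, 2020.

\bibitem{sleep}
W.~Koolen, D.~Adamskiy and M.~Warmuth.
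Putting Bayes to sleep.
\emph{NIPS}, 2012.

\bibitem{squint}
W.~Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
\emph{COLT}, 2015.

\bibitem{zheng}
K.~Zheng, H.~Luo, I.~Diakonikolas and L.~Wang.
Equipping experts/bandits with long-term memory.
\emph{NeurIPS}, 2019.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
\emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Why the additive $\log M$ is needed}\label{lower}

\begin{proposition}
Let $n\ge2$, $M=8^{n^2}$, $T=n^3$ and $H=\U$. For every rule that computes
$p_t$ from the past, there are losses in $[0,1]$ and an expert $x$ with
$R_H=n^2$ and $V_H=n$.
\end{proposition}
\begin{proof}
Let $S_1=\X$. In round $t$, obtain $S_{t+1}$ from $S_t$ by deleting the
$\lceil|S_t|/n\rceil$ members that are most likely under $p_t$. Then
$p_t(S_{t+1})\le1-\frac1n$, so $q_t=p_t(\X\setminus S_{t+1})\ge\frac1n$. Give
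loss $0$ to the experts in $S_{t+1}$ and loss $1/(nq_t)$ to all others. This
makes $\ell_t(p_t)=\frac1n$.

We have $|S_{t+1}|+n\ge(1-\frac1n)(|S_t|+n)$ and $(1-\frac1n)^n\ge\frac14$.
Therefore $|S_{T+1}|+n\ge4^{-n^2}M=2^{n^2}>n$. So $S_{T+1}$ contains an expert
$x$, and $r_t(x)=\frac1n$ in every round.
\end{proof}

Here the regret is $\Theta(\log M)=\Theta(n^2)$. The $\Ot$ term of
Corollary~\ref{original}, including its hidden part, is only
$\Oh(n^{3/2}\sqrt{\log\log n})$. So the additive term cannot be reduced to
$o(\log M)$.

\section{Competing with one expert per group}\label{groups}

Christiano also states two corollaries in terms of numbers of rounds. Their
derivation uses the inequality
$\alpha^2\log\frac1\alpha+(1-\alpha)^2\log\frac1{1-\alpha}\le2\alpha H_b(\alpha)$,
where $H_b$ is the binary entropy. This fails as $\alpha\to0$, since the two
sides have orders $\alpha$ and $\alpha^2\log\frac1\alpha$. We obtain the
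corollaries directly from Lemma~\ref{conserve}, using the product prior
of~\cite{sleep} with the iProd weights of~\cite{squint}. Nothing here is needed
for the main theorem.

Add to Algorithm~1 a copy $(x,\eta,\theta)$ for each expert $x$ and all powers
of two $\eta\le\frac14$ and $\theta\in[\frac1{2N},\frac12]$. It joins in round
$1/\eta$ with weight $\theta$. For each user $u$ it records the product $W_u$
of $1+\eta r_t(x)$ over the rounds of $u$ that it has seen, and it stakes
$\eta\theta W_{u_t}/(1-\theta+\theta W_{u_t})$. By~\eqref{rule} and induction,
its weight is always
\[ \theta\prod_{u\in\U}(1-\theta+\theta W_u). \]
The new copies bring total weight at most $M\log_2T$ by round $T$. So
\eqref{cap} and Theorem~\ref{main} still hold with $L+1$ in place of $L$.

\begin{proposition}\label{product}
Let $H\ne\emptyset$ take part in $T_H$ of the first $T$ rounds, and let
$K=L+|H|\log\frac1\alpha$. The enlarged algorithm satisfies
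$R_H\le\Oh(\sqrt{KV_H}+K)$ and $R_H\le\Oh(\sqrt{KT_H})$.
\end{proposition}
\begin{proof}
Fix a power of two $\eta\in[\frac1T,\frac14]$. We claim that
$\sum_{u\in H}\log W_u\le\Oh(K)$ after round $T$.

If $\alpha\le\frac12$, take $\theta\in(\alpha/2,\alpha]$. The factor
$1-\theta+\theta W_u$ is at least $\theta W_u$ for $u\in H$, and at least
$1-\theta\ge e^{-2\alpha}$ for the other users. Hence
\[ \sum_{u\in H}\log W_u\le L+1+(|H|+1)\log\tfrac2\alpha+2|H|=\Oh(K). \]
If $\alpha>\frac12$, take $\theta=\frac12$. The factor is at least
$\sqrt{W_u}$ for $u\in H$, and at least $\frac12$ for the other users. Since
$N-|H|\le2|H|\log\frac1\alpha$,
\[ \tfrac12\sum_{u\in H}\log W_u\le L+1+(N-|H|+1)\log2=\Oh(K). \]

As in Theorem~\ref{main}, the claim gives
$R_H\le2/\eta+\eta V_H+\Oh(K)/\eta$. This also holds for $\eta<\frac1T$,
because $R_H\le2T$. The first bound follows by taking the largest power of two
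$\eta\le\sqrt{K/(V_H+16K)}$. The second follows from the first and
$V_H\le4T_H$ when $K\le T_H$, and from $R_H\le2T_H$ otherwise.
\end{proof}

Since $|H|\log\frac1\alpha\le NH_b(\alpha)\le N$, the regret is always
$\Oh(\sqrt{T(L+N)})$, and it is $\Ot(\sqrt{\alpha T(\log M+NH_b(\alpha))})$
when $T_H=\alpha T$. Now split $H$ into $m\ge2$ groups $H_i$, each compared
with its own expert. A distribution on $m+1$ points has entropy at most
$\log(m+1)$, so $\sum_i|H_i|\log(N/|H_i|)\le N\log(m+1)$. By
Proposition~\ref{product} and Cauchy--Schwarz, the total regret is
\[ \Oh\Big(\sqrt{T\,(mL+N\log m)}\Big). \]
In the range $T\le2^M$ considered in~\cite{christiano} we have
$L=\Oh(\log M)$, and these are the bounds of its Corollaries~1 and~2.

\end{document}
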